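# One-Sided Sinkhorn Divergences and the Cauchy Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent one-step generators are trained with an entropic transport energy that fixes one marginal and relaxes the other. When both marginals are treated alike, a positive definite universal Gibbs kernel makes the debiased energy a convex divergence. We ask what the ground cost must satisfy when they are treated differently.

We prove that the energy is convex, nonnegative and definite whenever the Gibbs kernel is $1/(1+\ell)$ with $\ell$ a squared Hilbertian distance. This holds in every dimension, at every relaxation strength, and for every operator convex penalty, including KL, Pearson and Hellinger. The decay of the Cauchy kernel is optimal: under any one-sided KL relaxation, however mild, a radial kernel whose energy is nonnegative in all dimensions cannot decay faster than $\|x-y\|^{-2}$. In particular, the cost $\sigma\log(1+\|x-y\|^2)$ gives a divergence in all dimensions exactly when $\varepsilon\ge\sigma$. On the line, $|x-y|^s$ gives one exactly when $s\le1$.

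## 1 Introduction

Drifting models train a generator by moving its samples along a velocity field (Deng et al., 2026). If that field descends an energy, the data distribution should be the unique minimizer of the energy. For the balanced Sinkhorn divergence used by W-Flow (Han et al., 2026), this is a theorem of Feydy et al. (2019). Séjourné et al. (2019) extended it to unbalanced transport with the same penalty on both marginals. Both results need only a positive definite universal kernel $e^{-c/\varepsilon}$, so the quadratic cost is a safe default.

Shen et al. (2026) obtain better generators by penalizing the two marginals differently. Their method, UOT-GF, fixes the source marginal, relaxes the target marginal, and averages the two directions. They keep the quadratic cost and leave positivity of the resulting energy open. However, the argument that made this cost safe relies on the symmetry they remove. We therefore treat the cost as the unknown: *which ground costs allow the two marginals to be treated differently?*

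Among radial costs that work in every dimension, the boundary is logarithmic growth. It is attained by replacing the Gaussian kernel $e^{-t}$ with the Cauchy kernel $1/(1+t)$, where $t=\|x-y\|^2/2\varepsilon$. We prove the following.

- Two inequalities on the Gibbs kernel imply that the source-fixed energy is a convex divergence, for all relaxation strengths and all operator convex penalties. They hold for the Cauchy kernel in every dimension (Theorem 1 and Proposition 1).
- No radial cost that works in every dimension can exceed $2\varepsilon\log\|x-y\|+O(1)$. The constant is sharp and independent of the relaxation strength (Theorem 2). At the strength used by UOT-GF, the only cost $\|x-y\|^s$ with $s\ge1$ that works on $\mathbb R^d$ has $s=d=1$ (Theorem 3).
- With the Cauchy kernel, the finite-temperature flow on a convex body has one equilibrium. It is globally attracting and tends to the target as the temperature vanishes (Corollary 2).

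## 2 Preliminary

### 2.1 The UOT–Sinkhorn Energy

Let $\Omega\subset\mathbb R^d$ be compact, and let $c$ be continuous and symmetric with $c(x,x)=0$. A *generator* is either the indicator $\iota$ of $\{1\}$, which imposes a hard constraint, or a strictly convex $\varphi\in C^2(0,\infty)$ with $\varphi(1)=0$. For $\rho,\varepsilon>0$, put

$$\mathcal U(\alpha_1,\alpha_2)=\inf_{\pi\ge0}\int c\,d\pi+\rho D_{\varphi_1}(\pi_1\|\alpha_1)+\rho D_{\varphi_2}(\pi_2\|\alpha_2)+\varepsilon\,\mathrm{KL}(\pi\|\alpha_1\otimes\alpha_2).$$

Here $D_\varphi$ is the Csiszár divergence, and KL has generator $r\log r-r+1$. The energy of Shen et al. is

$$\mathcal E_p(q)=\tfrac12\big[\mathcal U(q,p)+\mathcal U(p,q)-\mathcal U(q,q)-\mathcal U(p,p)\big],\qquad p,q\in\mathcal P(\Omega).\tag{1}$$

UOT-GF uses the pair $(\iota,\mathrm{KL})$ with $\tau:=\rho/(\rho+\varepsilon)=0.985$.

**Definition 1 (Admissible penalties).** A pair $(\varphi_1,\varphi_2)$ is *admissible* if it is

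- (a) $(\iota,\varphi)$ with $\varphi'$ operator monotone on $(0,\infty)$, or
- (b) $(\lambda_1\mathrm{KL},\lambda_2\mathrm{KL})$ with $\lambda_1\ge\lambda_2>0$.

By an *operator convex penalty* we mean, throughout, a generator $\varphi$ as in (a). This includes KL, Pearson, Hellinger and reverse KL, whose derivatives are increasing affine functions of $\log r$, $r$, $-r^{-1/2}$ and $-1/r$. The ordering in (b) is harmless, because swapping the generators leaves (1) unchanged.

### 2.2 Scaling Equations

Write $k=e^{-c/\varepsilon}$, $k_z=k(\cdot,z)$ and $K\mu=\int k_z\,d\mu(z)$. Associate with each generator a function $\omega_j$ on $(0,\infty)$. For $\iota$, set $\omega_j(s)=s$. Otherwise define it by

$$\omega_j\big(re^{\rho\varphi_j'(r)/\varepsilon}\big)=e^{\rho\varphi_j'(r)/\varepsilon},\qquad r>0.$$

For KL this gives $\omega_j(s)=s^\tau$. The elasticity $s\omega_j'(s)/\omega_j(s)$ equals $1$ for $\iota$ and lies in $[0,1)$ otherwise. The next lemma is standard, and we include a proof for completeness.

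**Lemma 1.** For an admissible pair, the system

$$u=K(b\alpha_2),\qquad v=K(a\alpha_1),\qquad a=1/\omega_1(u),\qquad b=1/\omega_2(v)\tag{2}$$

has a unique positive continuous solution, which depends continuously on $(\alpha_1,\alpha_2)$. The plan $(a\otimes b)k\,\alpha_1\otimes\alpha_2$ is optimal, with marginal densities $r_1=au$ and $r_2=bv$.

The cost $\mathcal U$ is weakly continuous and separately convex. Its first variations are $\Psi_1(u)$ and $\Psi_2(v)$, where $\Psi_j'=-\varepsilon/\omega_j$. On a finite set, $\mathcal U$ is $C^2$ at strictly positive arguments.

## 3 Theoretical Analysis

With equal penalties, the self-transport problem has $u=v$, and the known positivity proofs rest on this identity. With unequal penalties there are two different scalings. Section 3.1 controls their interaction, Section 3.2 shows when such control is impossible, and Section 3.3 turns to the flow. Proofs are in Appendices C and D.

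### 3.1 Convexity and Positivity

On a finite set $X\subset\Omega$, let $L$ be the inverse of the Gram matrix of $k$, and write $\langle f,g\rangle=f^\top Lg$. This is the inner product of the reproducing kernel Hilbert space on $X$. Products of vectors are pointwise.

**Definition 2 (Accretive kernel).** The kernel $k$ is *accretive* if $\iint k\,d\mu\,d\mu>0$ for every nonzero signed measure $\mu$, and if for all finite $X\subset\Omega$, $z,z'\in X$ and $\xi\in\mathbb R^X$,

$$2\langle\xi,k_z\xi\rangle\ge\xi(z)^2,\tag{K1}$$

$$2\langle k_z\xi,k_{z'}\xi\rangle\ge k(z,z')\big(\xi(z)^2+\xi(z')^2\big).\tag{K2}$$

Neither inequality involves the penalties or $\rho$.

**Theorem 1 (One-sided Sinkhorn divergence).** Let $k$ be accretive and $(\varphi_1,\varphi_2)$ admissible. For every $\rho>0$ and $p\in\mathcal P(\Omega)$:

1. Both $q\mapsto-\mathcal U(q,q)$ and $\mathcal E_p$ are convex along mixtures.
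2. $\mathcal E_p(q)\ge0$, with equality only at $q=p$.
3. $\mathcal E_p(q_n)\to0$ if and only if $q_n\to p$ weakly.

**Proposition 1 (Accretive kernels).** The Gibbs kernel is accretive for the following costs:

1. $c(x,y)=\varepsilon\log\big(1+\|\Gamma(x)-\Gamma(y)\|^2\big)$, where $\Gamma$ is any continuous injection of $\Omega$ into a Hilbert space.
2. $c(x,y)=|x-y|^s$, where $\Omega\subset\mathbb R$ and $0<s\le1$.

The proof of Theorem 1 starts from an exact decomposition of the Hessian. Given $u$, define

$$\mathcal R_{w,\mu}(\xi)=2\langle w\xi,u\xi\rangle-\sum_X\xi^2\,(w\,Lu+u\mu).$$

**Proposition 2 (Hessian identity).** Let $X$ be finite with invertible Gram matrix, let $q>0$ be a probability vector, and let $\sum h=0$. Let $(u,v)$ solve (2) at $(q,q)$, and let $\xi,\eta$ be the derivatives of $\log u,\log v$ in the direction $(h,h)$. Let $t_1,t_2$ be the elasticities of $\omega_1$ at $u$ and of $\omega_2$ at $v$. Put

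$$w=W(u,v):=\frac{u\,\omega_2(v)}{\omega_1(u)},\qquad \mu=\partial_1W\,Lu+\partial_2W\,Lv.$$

Then

$$-\frac1\varepsilon\frac{d^2}{ds^2}\Big|_{s=0}\mathcal U(q+sh,q+sh)=\mathcal R_{w,\mu}(\xi)+\sum_X\Big[2(1-t_1)r_1\xi^2+\frac{t_2}{r_2}(r_1\xi+r_2\eta)^2\Big]q.\tag{3}$$

Only $\mathcal R$ can be negative. Conditions (K1) and (K2) make it nonnegative for the weights $1$, $u$ and $v$. We show that nonnegativity survives sums and harmonic means, and that these operations generate $W(u,v)$ for every admissible pair.

### 3.2 Sharpness: The Logarithmic Barrier

In this subsection the penalties are $(\iota,\mathrm{KL})$, and $\varepsilon>0$ and $\tau\in(0,1)$ are fixed. We call a cost *valid on* $\mathbb R^d$ if $\mathcal E_p(q)\ge0$ for all finitely supported $p,q$ on $\mathbb R^d$. This asks for less than Theorem 1 provides.

**Theorem 2 (Optimal growth).** Let $c(x,y)=C(\|x-y\|^2)$, with $C$ continuous and $C(0)=0$, be valid on $\mathbb R^d$ for every $d$. Then either $C$ is bounded or $t\mapsto te^{-C(t)/\varepsilon}$ is nondecreasing. In both cases,

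$$c(x,y)\le2\varepsilon\log\|x-y\|+O(1)\qquad\text{as }\|x-y\|\to\infty.$$

The bound does not weaken as $\tau\uparrow1$, although quadratic growth is allowed at $\tau=1$.

**Corollary 1 (Exact threshold).** For $\sigma>0$, the cost $\sigma\log(1+\|x-y\|^2)$ is valid in all dimensions if and only if $\varepsilon\ge\sigma$. In that case all conclusions of Theorem 1 hold.

In a fixed dimension faster growth is possible, but most of the usual transport costs still fail.

**Theorem 3 (Power costs).**

1. For $s>0$, the cost $|x-y|^s$ is valid on $\mathbb R$ if and only if $s\le1$.
2. If $\tau>\sqrt3-1$, the cost $\|x-y\|$ is not valid on $\mathbb R^2$.

### 3.3 Long-Time Behavior

The conditional $O(1/t)$ rate of Shen et al. rests on two kinds of hypotheses. Some concern the energy: convexity and uniqueness of its minimizer. The others are bounds along the trajectory. Theorem 1 supplies the first kind for accretive kernels. At positive temperature, a known argument then removes the need for the second kind.

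**Corollary 2 (Finite temperature).** In Theorem 1, let $\Omega$ be a convex body and let $c$ be smooth. Put $\Phi_q=\delta\mathcal E_p/\delta q$. For $\beta>0$, the functional $\mathcal E_p^\beta=\mathcal E_p+\beta^{-1}\int q\log q$ has a unique minimizer $q_*^\beta$. For $\gamma>0$, there is $\lambda>0$ such that every positive classical no-flux solution of

$$\gamma\,\partial_tq_t=\nabla\cdot(q_t\nabla\Phi_{q_t})+\beta^{-1}\Delta q_t$$

satisfies

$$\mathrm{KL}(q_t\|q_*^\beta)\le\beta e^{-\lambda t}\big(\mathcal E_p^\beta(q_0)-\mathcal E_p^\beta(q_*^\beta)\big).$$

Moreover, $q_*^\beta\to p$ weakly as $\beta\to\infty$.

## 4 Implementation

**Cost and force.** The cost $c=\varepsilon\log(1+\|x-y\|^2/2\varepsilon)$ satisfies Proposition 1 and agrees with $\frac12\|x-y\|^2$ to leading order at short range. By Lemma 1, the force on the first marginal is $\varepsilon a\nabla u=r_1\,\mathbb E_\pi[k(x,y)(y-x)\mid x]$, and likewise for the second.

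**Training procedure.** Let $C_{ij}=\frac12\|x_i-y_j\|^2$. Two lines of UOT-GF change. The log-kernel becomes $-\log(1+C_{ij}/\varepsilon)$, and the velocity of the $i$-th of $N$ particles becomes

$$N\sum_j\overline P_{ij}\,\frac{y_j-x_i}{1+C_{ij}/\varepsilon},$$

where $\overline P$ is the average of the forward plan and the transposed reverse plan. The half-mass bounds of Shen et al. on the marginals of $\overline P$ do not depend on the cost, so they remain true.

## 5 Conclusion

The marginal penalties and the ground cost cannot be chosen independently. If a radial cost is to give a divergence in every dimension under one-sided KL relaxation, its Gibbs kernel must have tails at least as heavy as the Cauchy kernel. The Cauchy kernel itself gives a convex divergence for every admissible pair of penalties.

## A Notation

We abbreviate positive semidefinite to PSD. In Appendix C we take $\varepsilon=1$, by dividing $c$ and $\rho$ by $\varepsilon$. For power costs, the resulting factor is absorbed by rescaling space.

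A *complete Bernstein function* has the form

$$f(s)=f_0+f_1s+\int_{(0,\infty)}\frac{s}{s+\lambda}\,m(d\lambda),\qquad f_0,f_1,m\ge0.\tag{4}$$

We use two facts from Schilling et al. (2012, Theorems 6.2 and 7.3).

- A positive function on $(0,\infty)$ has the form (4) if it extends holomorphically to $\mathbb C\setminus(-\infty,0]$ with $\operatorname{Im}f\ge0$ on the upper half-plane.
- The reciprocal of a nonzero function $\int(s+\lambda)^{-1}m(d\lambda)$, with $m\ge0$, has the form (4).

We also use two theorems of Schoenberg (1938).

- If $\kappa$ is continuous and $\kappa(\|x-y\|^2)$ is PSD in every dimension, then $\kappa$ is the Laplace transform of a positive measure on $[0,\infty)$.
- If $f$ is a Bernstein function with $f(0)=0$, then $f(\|x-y\|^2)$ is a squared Hilbertian distance.

## B Related Work

**Sinkhorn divergences.** The closest result is Theorem 5 of Séjourné et al. (2019), for equal penalties. That paper also gives a nonnegative divergence for unequal penalties, debiased with symmetric self-terms. Shen et al. introduced (1) because that divergence does not leave the target stationary. Jeon et al. (2026) base their drifting field on equal penalties. Lavenant et al. (2024) compute the balanced Hessian by differentiating the scaling equations, which is also our first step toward (3).

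**Similarity-sensitive entropy.** At the excluded endpoint $\rho=0$, the source-fixed self-cost is $\varepsilon$ times the Leinster–Cobbold entropy $-\int\log Kq\,dq$. Gallego-Posada et al. (2020) conjectured its concavity for positive definite kernels satisfying a multiplicative triangle inequality. Miller (2026) refuted this with a star-shaped kernel and proved concavity for one-dimensional Laplace kernels. The configurations in our proof of Theorem 2 can be viewed as nested stars. That endpoint has no coupled scaling system, and (K2) plays no role there.

**Kernels and operator means.** The kernels in Proposition 1(1) are complete Pick kernels (Agler and McCarthy, 2000). See Belton et al. (2026) for their link to Lorentzian geometry. In that geometry, identity (7) below is an instance of the dominant energy condition for a scalar field. Identity (8) is a discrete Picone identity.

Splitting a vector along a parallel sum is due to Anderson and Duffin (1969), and building means from parallel sums is due to Kubo and Ando (1980). Analytic continuation of positivity goes back to Calabi (1953). The Gaussian kernel is replaced by the Cauchy kernel, for other reasons, in t-SNE (van der Maaten and Hinton, 2008).

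## C Proofs

### Lemma 1 (Scaling equations)

*Proof.* Eliminating $u$ from (2) gives $v=\mathcal Tv$ for an order-preserving map $\mathcal T$. For a constant $s$, the function $\mathcal Ts$ is comparable to $\omega_2(s)$ in case (a) and to $s^{\tau_1\tau_2}$ in case (b), where $\tau_j=\lambda_j\rho/(1+\lambda_j\rho)$. The comparison is uniform in the measures. Hence $\mathcal Ts/s$ tends to $\infty$ as $s\to0$ and to $0$ as $s\to\infty$, and every sufficiently large order interval is invariant.

On such an interval the elasticity of $\omega_2$ stays away from $1$, so $\mathcal T$ is a uniform contraction for the metric $\|\log v-\log v'\|_\infty$. This gives existence, uniqueness and continuous dependence. On a finite set, the implicit function theorem gives $C^1$ dependence.

Let $\varphi_j^\circ$ be the convex conjugate of $\rho\varphi_j$. For continuous $f,g$, Fenchel's inequality gives

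$$\mathcal U(\alpha_1,\alpha_2)\ge\mathcal J(f,g):=1-\int\varphi_1^\circ(-f)\,d\alpha_1-\int\varphi_2^\circ(-g)\,d\alpha_2-\iint e^{f\oplus g}k\,d\alpha_1d\alpha_2.\tag{5}$$

For the stated plan and $(f,g)=(\log a,\log b)$, all three Fenchel inequalities are equalities. So the plan is optimal and $\mathcal U=\max\mathcal J$, which is continuous and separately convex.

By the envelope theorem, the first variation in $\alpha_1$ is $\Psi_1(u)=\max_{f\in\mathbb R}[-\varphi_1^\circ(-f)-e^fu]$, and $\Psi_1'=-1/\omega_1$. The second slot is identical. Since $u$ and $v$ are $C^1$ in the measures on a finite set, $\mathcal U$ is $C^2$ there. ∎

### Proposition 1 (Accretive kernels)

*Proof of (1).* Identify $x$ with $\Gamma(x)$ and write $[x,y]=1+\|x-y\|^2=1/k(x,y)$. We have $k=\int_0^\infty e^{-\lambda}e^{-\lambda\|x-y\|^2}d\lambda$, so $k$ is PSD. Suppose $\iint k\,d\mu\,d\mu=0$. Expanding $e^{2\lambda x\cdot y}$ shows that $e^{-\lambda\|x\|^2}\mu$ annihilates all polynomials in the coordinates. By Stone–Weierstrass, $\mu=0$.

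For (K1), write $k_z\xi=K\nu$. Since $[x,z]+[y,z]-[x,y]=1+2(x-z)\cdot(y-z)$,

$$2\langle\xi,k_z\xi\rangle=\sum_{x,y}\frac{[x,z]+[y,z]}{[x,y]}\nu_x\nu_y=\Big(\sum\nu\Big)^2+\sum_{x,y}\big(1+2(x-z)\cdot(y-z)\big)k(x,y)\nu_x\nu_y.$$

By the Schur product theorem this is at least $\nu^\top K\nu$. By Cauchy–Schwarz, $\nu^\top K\nu\ge(K\nu)(z)^2=\xi(z)^2$.

For (K2), write $k_z\xi=K(\nu/k_{z'})$, that is,

$$\xi(x)=\sum_y\frac{[x,z][y,z']}{[x,y]}\nu_y.$$

Define $T(x,y)=[x,z][y,z']+[y,z][x,z']-[x,y][z,z']$ and $N(x,y)=T(x,y)k(x,y)$. Then

$$2\langle k_z\xi,k_{z'}\xi\rangle=2\sum\xi\nu=\nu^\top N\nu+[z,z']\Big(\sum\nu\Big)^2.\tag{6}$$

Since $\xi(z')=[z,z']\sum\nu$, the last term equals $k(z,z')\xi(z')^2$.

Translate so that $z=e$ and $z'=-e$, and put $\Lambda=1+4\|e\|^2$. Expanding gives

$$T(x,y)=2\big(\tfrac12+\|x\|^2-\|e\|^2\big)\big(\tfrac12+\|y\|^2-\|e\|^2\big)+\tfrac\Lambda2+2\big(\Lambda\,x\cdot y-4(x\cdot e)(y\cdot e)\big).\tag{7}$$

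All three terms are PSD, so $N$ is PSD. Also $T(z,y)=[y,z']$, which gives $(N\nu)(z)=\xi(z)$ and $N(z,z)=[z,z']$. Cauchy–Schwarz for $N$ yields $\nu^\top N\nu\ge k(z,z')\xi(z)^2$. Together with (6), this is (K2).

*Proof of (2).* For $s\le1$ we have $e^{-|x|^s}=\int e^{-\lambda|x|}m(d\lambda)$, with $m$ a probability measure on $(0,\infty)$. The Fourier transform $\hat k(\zeta)=\int2\lambda(\lambda^2+\zeta^2)^{-1}m(d\lambda)$ is positive, which gives strict positive definiteness.

By Appendix A, $1/\hat k$ has the form (4) as a function of $\zeta^2$. The squared reproducing kernel norm on $\mathbb R$ is therefore

$$f_0\int G^2+f_1\int G'^2+\iint(G(x)-G(y))^2J(x-y)\,dx\,dy,\qquad J\ge0.$$

It does not increase when $G$ is replaced by $|G|$ or by $\min(G,1)$. The norm on $X$ is the minimum over extensions, so it has the same two properties.

Apply the first property to $1_x-1_y$, and the second to $1+\delta1_x$ with $\delta\downarrow0$. This gives $L_{xy}\le0$ for $x\ne y$, and $L1\ge0$. For positive vectors $w,u$ we then have

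$$2\langle w\xi,u\xi\rangle-\sum\xi^2(w\,Lu+u\,Lw)=-\sum_{x\ne y}L_{xy}w(x)u(y)\big(\xi(x)-\xi(y)\big)^2\ge0.\tag{8}$$

Take $u=k_z$. The choice $w=1$ gives (K1), and $w=k_{z'}$ gives (K2). ∎

### Proposition 2 (Hessian identity)

*Proof.* By Lemma 1, the left side of (3) is $\mathcal H=\sum(r_1\xi+r_2\eta)h$. Differentiating (2) gives

$$u\xi=K(b\nu_2),\qquad v\eta=K(a\nu_1),\qquad \nu_1=h-t_1\xi q,\qquad\nu_2=h-t_2\eta q.$$

Symmetry of $K$ gives $\sum r_1\xi\nu_1=\sum r_2\eta\nu_2$. Use this to eliminate $\sum r_2\eta h$, and then substitute $h=\nu_2+t_2\eta q$:

$$\mathcal H=2\sum r_1\xi\nu_2+\sum\big(2t_2r_1\xi\eta+t_2r_2\eta^2-t_1r_1\xi^2\big)q.$$

Since $w=r_1/b$, the first term is $2\langle w\xi,u\xi\rangle$. From $Lu=bq$, $Lv=aq$, $u\,\partial_1W=(1-t_1)w$ and $v\,\partial_2W=t_2w$, we get

$$w\,Lu+u\mu=\big((2-t_1)r_1+t_2r_1^2/r_2\big)q.$$

Adding and subtracting $\sum\xi^2(w\,Lu+u\mu)$ completes the square and proves (3). ∎

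### Theorem 1 (One-sided Sinkhorn divergence)

**Lemma 2.** If $\varphi'$ is operator monotone, the associated $\omega$ is a complete Bernstein function.

*Proof.* By Löwner's theorem, $g=\rho\varphi'$ extends holomorphically to $D=\mathbb C\setminus(-\infty,0]$, and $\operatorname{Im}g(r)$ has the sign of $\operatorname{Im}r$. Put $H=\log+\,g$ and $\vartheta=\arg r$, so that $|\operatorname{Im}H(r)|\ge|\vartheta|$. The Nevanlinna representation of $H$ gives

$$\frac{H(r)-H(1)}{r-1}=A+\int_{[0,\infty)}\frac{n(d\lambda)}{r+\lambda},\qquad A,n\ge0.$$

We have $\operatorname{Re}\big(e^{i\vartheta/2}/(r+\lambda)\big)\ge\cos(\vartheta/2)/(|r|+\lambda)$ and $|r-1|\ge\big||r|-1\big|$. Hence

$$|H(r)-H(1)|\ge\cos(\vartheta/2)\,\big|H(|r|)-H(1)\big|.$$

Since $|H(|r|)|\to\infty$ as $|r|\to0$ or $\infty$, compact subsets of the strip $|\operatorname{Im}\zeta|<\pi$ have compact preimages in $D$. The number of solutions of $H(r)=\zeta$, counted with multiplicity, is therefore constant on the strip. It equals one for real $\zeta$, so there is a holomorphic inverse $r(\zeta)$.

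Now $\omega(s)=\exp g(r(\log s))$ is holomorphic on $D$. If $\operatorname{Im}s>0$, then $0\le\operatorname{Im}g=\arg s-\arg r<\pi$, so $\operatorname{Im}\omega(s)\ge0$. Appendix A applies. ∎

*Proof of Theorem 1.*

**A cone of weights.** Work in the setting of Proposition 2. Let $\mathcal C$ be the set of pairs $(w,\mu)$ with $w>0$ and $\mathcal R_{w,\mu}(\xi)\ge0$ for all $\xi$. It is a convex cone, because $\mathcal R$ is linear in $(w,\mu)$.

Both $Lu$ and $Lv$ are nonnegative. Summing (K1) against $Lu$ gives $(1,0)\in\mathcal C$. Summing (K2) against $Lu\otimes Lu$ and against $Lu\otimes Lv$ gives $(u,Lu)\in\mathcal C$ and $(v,Lv)\in\mathcal C$.

**Closure under means.** Take $(w_1,\mu_1),(w_2,\mu_2)\in\mathcal C$. Let $w=w_1w_2/(w_1+w_2)$ be their parallel sum, and let $\theta_i=w/w_i$. Then $\theta_1+\theta_2=1$, $\sum_i\theta_i^2w_i=w$ and $\partial w/\partial w_i=\theta_i^2$. It follows that

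$$\mathcal R_{w,\;\theta_1^2\mu_1+\theta_2^2\mu_2}(\xi)=\mathcal R_{w_1,\mu_1}(\theta_1\xi)+\mathcal R_{w_2,\mu_2}(\theta_2\xi)\ge0.$$

For nonzero $f$ as in (4), the function $M(w_1,w_2)=w_2f(w_1/w_2)$ is a nonnegative mixture of $w_1$, $w_2$ and the parallel sums of $w_1/\lambda$ with $w_2$. Therefore

$$\big(M,\ \partial_1M\,\mu_1+\partial_2M\,\mu_2\big)\in\mathcal C.\tag{9}$$

**Convexity and nonnegativity.** In case (a), $W=\omega_2(v)$. Apply (9) to $v$ and $1$ with $f=\omega_2$, using Lemma 2. In case (b), $W=u^{1-\tau_1}v^{\tau_2}$ with $\tau_2\le\tau_1$. Apply (9) first to $v$ and $1$ with $f(s)=s^{\tau_2/\tau_1}$, and then to the result and $u$ with $f(s)=s^{\tau_1}$.

In both cases the chain rule shows that the pair $(w,\mu)$ of Proposition 2 lies in $\mathcal C$. By (3), $-\mathcal U(q,q)$ is convex on the open simplex. The cross terms in (1) are convex by Lemma 1, so $\mathcal E_p$ is convex.

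For $p>0$, the value and the derivative of $\mathcal E_p$ vanish at $p$, so $\mathcal E_p\ge0$. Weak continuity extends convexity and nonnegativity to all of $\mathcal P(\Omega)$.

**Definiteness.** Suppose $\mathcal E_p(q)=0$, and let $m=(p+q)/2$. Convexity and symmetry give $\mathcal E_m(p)=\mathcal E_p(m)=0$, so $\mathcal E_m$ vanishes on the segment $[m,p]$. Each of its convex summands is then affine on that segment. In particular $\mathcal U(\cdot,m)$ is affine there.

Let $(f,g)$ be the maximizer of (5) given by Lemma 1 at $\big(\frac{m+p}2,m\big)$. Since $\mathcal J$ is affine in $\alpha_1$, this pair also maximizes (5) at $(m,m)$ and at $(p,m)$. The first-order condition in $g$ reads

$$(\varphi_2^\circ)'(-g)=e^gK(e^f\alpha_1)\quad m\text{-a.e.},\qquad\alpha_1\in\{m,p\}.$$

Thus $\nu=e^f(p-m)$ satisfies $K\nu=0$ $m$-almost everywhere. Since $\nu\ll m$, we get $\iint k\,d\nu\,d\nu=0$. Hence $\nu=0$ and $q=p$.

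Assertion 3 follows from definiteness, continuity and compactness of $\mathcal P(\Omega)$. ∎

### A second-order test for validity

Theorems 2 and 3 use the same test. Take a finite set, a symmetric matrix $K$ with positive entries, a nonzero vector $p\ge0$, a vector $h$ with $\sum h=0$, and constants $u_0,v_0\ge0$. Define $Q=\sum\xi h$, where

$$\begin{aligned}u&=u_0+K(pv^{-\tau}),& v&=v_0+K(p/u),\\ u\xi&=K\big(v^{-\tau}(h-\tau\eta p)\big),& v\eta&=-K(\xi p/u).\end{aligned}\tag{10}$$

**Continuity and scaling.** In the sup norm, the first line of (10) is a $\tau$-contraction for $\log v$, and the second line is a $\tau$-contraction for $\xi$. So $Q$ is well defined. It is continuous in $u_0$, $v_0$ and the matrices $K\operatorname{diag}(p)$ and $K\operatorname{diag}(h)$. This remains true at any limit in which the first matrix has no zero row. Multiplying $(p,u_0)$ by $s>0$ divides $Q$ by $s$.

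**Necessity.** Let $u_0=v_0=0$, and let $p>0$ be a probability vector. Then $\xi$ is the derivative of $\log u$ when only $\alpha_2$ moves in the direction $h$. Since $\Psi_1=-\log$ up to a constant,

$$\mathcal E_p(p+sh)=-\tfrac{s^2}2\,\partial_1\partial_2\mathcal U(p,p)[h,h]+o(s^2)=\tfrac{s^2}2Q+o(s^2).$$

By continuity and scaling, a valid cost has $Q\ge0$ for all nonzero $p\ge0$ when $u_0=v_0=0$.

**Point masses.** Let $p=\delta_o$, with $K(o,o)=1$ and $u_0=0$, and write $k_o=K(\cdot,o)$. Then

$$u=v(o)^{-\tau}k_o,\qquad v=v_0+v(o)^\tau k_o,\qquad \xi=K(v^{-\tau}h)/u-\tau\eta(o).$$

Put $r=k_o\,(v(o)/v)^\tau$. Symmetrizing and eliminating $h(o)$ gives

$$2Q=\sum_{x,y\ne o}\Big(\frac{K(x,y)}{k_o(x)k_o(y)}-1\Big)\big(r(x)+r(y)\big)h(x)h(y).$$

Hence, if $Q\ge0$ for all $h$,

$$\big(K(x,y)-k_o(x)k_o(y)\big)\big(r(x)+r(y)\big)\quad\text{is PSD.}\tag{11}$$

For $v_0=0$ we have $r=k_o^{1-\tau}$. As $v_0\to\infty$ we have $v/v_0\to1$, and so $r\to k_o$.

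### Theorem 3 (Power costs)

*Proof of (1).* Sufficiency follows from Theorem 1 and Proposition 1. Let $s>1$ and apply (11) with $v_0=0$, $o=0$, $x=n$ and $y=n+1$. The $2\times2$ minor gives

$$\big(e^{-1}-o(1)\big)^2\big(r(n)+r(n+1)\big)^2\le4r(n)r(n+1).$$

This is impossible, because $r(n)/r(n+1)\to\infty$.

*Proof of (2).* We find a region where $u$ and $v$ slope in opposite directions. Let $z=-Re_1$, $p=\delta_z+e^{-3R/2}\delta_0$ and $u_0=v_0=0$. Put $U=e^Ru(0)$ and $V=e^{R/2}v(0)$. As $R\to\infty$, the coefficients in the first line of (10) converge to those of the system

$$u(z)=U=v(z)^{-\tau},\qquad v(z)=1/u(z),\qquad V=1/U.$$

All these systems are $\tau$-contractions, so the four unknowns tend to $1$. Consequently

$$u=(1+o(1))\big(k_z+e^{-(3-\tau)R/2}k_0\big),\qquad v=(1+o(1))\big(k_z+e^{-R/2}k_0\big).$$

Near $x_R=-Re_1/8$, the first term dominates $u$ and the second dominates $v$. For fixed $y$, therefore,

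$$u(x_R+y)/u(x_R)\to e^{-y_1},\qquad v(x_R+y)/v(x_R)\to e^{y_1}.$$

Let $Y$ be a fixed finite set, and let $h$ be supported on $x_R+Y$ and indexed by $Y$. Impose three linear conditions: $\sum h=0$, and $K(v^{-\tau}h)=0$ at both atoms of $p$. Then $\eta=0$ and $\xi=K(v^{-\tau}h)/u$ solve (10), so $Q=\sum hK(v^{-\tau}h)/u$. After multiplication by $u(x_R)v(x_R)^\tau$, this quadratic form on $\mathbb R^Y$ converges to

$$\sum_{x,y\in Y}e^{-\|x-y\|+x_1-\tau y_1}h_xh_y=\sum_{x,y\in Y}G(x-y)\tilde h_x\tilde h_y,$$

where $G(x)=e^{-\|x\|}\cosh(\chi x_1)$, $\chi=(1+\tau)/2$ and $\tilde h_x=e^{(1-\tau)x_1/2}h_x$.

The function $G$ is integrable, with Fourier transform $2\pi\operatorname{Re}\big(1+(\zeta_1+i\chi)^2+\zeta_2^2\big)^{-3/2}$. At $\zeta=(\sqrt{1-\chi^2},0)$ this has the sign of $\cos(\frac32\arcsin\chi)$, which is negative when $\tau>\sqrt3-1$.

By Bochner's theorem, some finitely supported $\tilde h$ makes the form negative. Since $G$ vanishes at infinity, four distant translates of $\tilde h$ span a four-dimensional negative definite subspace. Let $Y$ be the union of their supports. The subspace stays negative definite for large $R$, and it contains a nonzero vector satisfying the three conditions. That vector has $Q<0$. ∎

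### Theorem 2 (Optimal growth)

*Proof.* Put $\kappa=e^{-C}$.

**Step 1: complete monotonicity.** Take the Schur product of (11) with the PSD kernel $1/(r(x)+r(y))$. This shows that $k-k_o\otimes k_o$, and hence $k$, is PSD in every dimension. By Schoenberg's theorem, $\kappa(t)=\int e^{-\lambda t}m(d\lambda)$ for a probability measure $m$.

We may assume $C$ is unbounded, so that $\kappa\downarrow0$. By Theorem 3(1), $m$ is not a point mass. Thus $\kappa$ is holomorphic on $\operatorname{Re}S>0$, and there

$$\kappa(S+\bar S)-|\kappa(S)|^2=\operatorname{Var}_m(e^{-\lambda S})>0.\tag{12}$$

**Step 2: radial reduction.** Call $v_0$ *good* if $Q\ge0$ in (10) whenever $u_0=0$, the finite set lies in $[0,\infty)$, and $K(S,T)=\kappa(S+T)$.

We show that $0$ is good. Replace each $S>0$ by $n$ points $\sqrt S\,e_{S,j}$, with all the vectors $e_{S,j}$ orthonormal, and replace $S=0$ by the origin. Spread $p(S)$ and $h(S)$ evenly over each group. By uniqueness, the solution of (10) is constant on groups. It solves (10) on the original set with the matrix $\kappa(S+T)+\frac1n(1-\kappa(2S))1_{S=T}$. Validity gives $Q\ge0$, and we let $n\to\infty$.

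**Step 3: from positivity to decay.** Let $0<\theta\le1$. We claim that

$$\big(\kappa(S+T)-\kappa(S)\kappa(T)\big)\big(\kappa(S)^\theta+\kappa(T)^\theta\big)\ \text{PSD on }(0,\infty)\quad\Longrightarrow\quad t\kappa(t)^\theta\ \text{is nondecreasing}.\tag{13}$$

Take a disc in the right half-plane on which $\kappa$ has no zeros, and a branch $r$ of $\kappa^\theta$ on it. Consider

$$\big(\kappa(S+\bar T)-\kappa(S)\overline{\kappa(T)}\big)\big(r(S)+\overline{r(T)}\big).$$

Suppose this kernel is PSD on a horizontal segment through the center. Finite differences show that its matrix of Taylor coefficients is PSD, so the kernel is PSD on the whole disc. Positivity therefore propagates from the real axis along any chain of zero-free discs in which each center lies in the preceding disc.

Evaluating on the diagonal and using (12), every continuation of $\kappa^\theta$ has nonnegative real part. Its continuous argument thus stays in $[-\pi/2,\pi/2]$. Circling a zero of $\kappa$ repeatedly would violate this bound, so $\kappa$ has no zeros.

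Hence $\operatorname{Re}\kappa^\theta$ is a positive harmonic function on the half-plane. Harnack's inequality gives $\kappa(t')^\theta\ge(t/t')\kappa(t)^\theta$ for $t'>t$, which proves (13).

Since $0$ is good, (11) and (13) apply with $\theta=1-\tau$. In particular, for fixed $S$,

$$\frac{\kappa(R+S)}{\kappa(R)}\to1\ \text{ as }R\to\infty,\qquad 1\le\frac{\kappa(R)}{\kappa(2R)}\le2^{1/(1-\tau)}.\tag{14}$$

Fix a sequence $R\to\infty$ along which the second ratio tends to some $A\ge1$.

**Step 4: a distant shell raises $v_0$.** Let $v_0$ be good, and take any finite $X\subset[0,\infty)$ with vectors $p,h$. Fix $M>0$. Add the point $R$, with $p(R)=M/\kappa(2R)$ and $h(R)=0$.

By (14) and $\kappa\to0$, the entries $(R,R)$, $(S,R)$ and $(R,S)$ of $K\operatorname{diag}(p)$ tend to $M$, $AM$ and $0$ respectively, for $S\in X$. Row $R$ of $K\operatorname{diag}(h)$ tends to zero. In the limit, the equations at $R$ decouple:

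$$u_R=Mv_R^{-\tau},\qquad v_R=v_0+v_R^\tau,\qquad\xi_R=\eta_R=0.$$

Here $v_R\ge1$ does not depend on $M$. The equations on $X$ become (10) with the constants

$$u_0'=AMv_R^{-\tau},\qquad v_0'=v_0+Av_R^\tau\ge v_0+1.$$

By continuity, $Q\ge0$ for these constants. Letting $M\downarrow0$ shows that $v_0'$ is good.

**Step 5: conclusion.** Iterating Step 4 gives arbitrarily large good values of $v_0$. Along them $r\to\kappa$ in (11), so the hypothesis of (13) holds with $\theta=1$. Thus $t\kappa(t)$ is nondecreasing, and $C(t)\le C(1)+\log t$ for $t\ge1$. ∎

### Corollary 1 (Exact threshold)

*Proof.* If $\sigma>\varepsilon$, Theorem 2 excludes the cost. If $\sigma\le\varepsilon$, then $(1+t)^{\sigma/\varepsilon}-1$ is a Bernstein function vanishing only at $0$. By Schoenberg's theorem the cost has the form in Proposition 1(1), and Theorem 1 applies. ∎

## D Long-Time Behavior

*Proof of Corollary 2.* Given Theorem 1, we follow Nitanda et al. (2022) and Chizat (2022). Entropy is lower semicontinuous and strictly convex, so $q_*^\beta$ exists and is unique. Write $\hat q\propto e^{-\beta\Phi_q}$. The first-order condition is $q_*^\beta=\widehat{q_*^\beta}$.

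Convexity of $\mathcal E_p$ gives

$$\beta\big[\mathcal E_p^\beta(q')-\mathcal E_p^\beta(q)\big]\ge\mathrm{KL}(q'\|\hat q)-\mathrm{KL}(q\|\hat q).$$

Placing $q_*^\beta$ in each slot in turn,

$$\mathrm{KL}(q\|q_*^\beta)\le\beta\big[\mathcal E_p^\beta(q)-\mathcal E_p^\beta(q_*^\beta)\big]\le\mathrm{KL}(q\|\hat q).\tag{15}$$

By Lemma 1, $\Phi_q$ is bounded uniformly in $q$. The uniform law on a convex body satisfies a logarithmic Sobolev inequality. By Holley–Stroock perturbation, all the measures $\hat q$ satisfy one with a common constant. Along the flow,

$$\frac d{dt}\mathcal E_p^\beta(q_t)=-\frac1{\gamma\beta^2}\int\Big\|\nabla\log\frac{q_t}{\hat q_t}\Big\|^2dq_t\le-\frac\lambda\beta\,\mathrm{KL}(q_t\|\hat q_t)$$

for some $\lambda>0$. Grönwall's inequality and (15) give the rate.

Finally, entropy is bounded below on $\mathcal P(\Omega)$, so $\limsup_{\beta\to\infty}\mathcal E_p(q_*^\beta)\le\mathcal E_p(q)$ for every bounded density $q$. Let such densities tend weakly to $p$, and apply assertion 3 of Theorem 1. ∎

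## E Limitations

Accretivity is a sufficient condition, and we do not prove it necessary. Our sharp statements concern the growth of radial costs, the logarithmic family, and powers on the line. Theorems 2 and 3 treat the KL penalty only. Their counterexamples may need large diameter or dimension, so they do not measure any error on image data.

We do not prove convergence of the zero-temperature or mini-batch dynamics. We ran no experiments, and the effect of the heavier-tailed kernel on sample quality remains untested.
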